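# A Short Proof for Private Streaming Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaturvedi, Nguyễn and Nguyen showed that adding Gumbel noise to a one-pass threshold algorithm maximizes a decomposable submodular function privately, with approximation factor $1/2-\theta$ and additive error $\tilde O(k/(\varepsilon\sqrt\theta))$. We give a short proof of this result. Privacy of the whole pass follows by multiplying copies of one elementary inequality about a single threshold test. The proof improves the logarithmic factors. With a small change to the algorithm, it also removes a dependence on the number of agents that is present in the original analysis but absent from its statement.

## 1 Introduction

Suppose that a city may open $k$ clinics, and that candidate sites are proposed one after another, too many to keep on file. Each resident gains less from a new clinic when others are already nearby. The city wants to choose sites of large total benefit, and its published choice should reveal little about any one resident.

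**Definition 1 (Decomposable submodular functions).** Write $f(e|S)=f(S\cup\{e\})-f(S)$. A function $f:2^V\to\mathbb R$ is *monotone* if these gains are nonnegative, and *submodular* if $f(e|S)\ge f(e|S')$ whenever $S\subseteq S'$ and $e\notin S'$. A data set $A$ is a collection of agents $p$, each holding a monotone submodular $f_p:2^V\to[0,1]$. Its objective is the *decomposable* function $f_A=\sum_{p\in A}f_p$.

**Definition 2 (Differential privacy, [DMNS06]).** Two data sets are *neighbours* if they differ by adding, removing or replacing one agent. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(A)\in Y]\le e^\varepsilon\Pr[\mathcal M(B)\in Y]+\delta$ for all neighbours $A,B$ and all sets $Y$ of outputs.

**Problem statement:** A public set $V$ of $n\ge2$ elements arrives as a stream. We are given $k\le n$, query access to $f_A$, and a public bound $m$ on the number of agents. We must privately choose at most $k$ elements with value close to $F=\max_{|S|\le k}f_A(S)$, while retaining few elements. Throughout, $\varepsilon,\eta\in(0,1)$ and $\delta,\theta\in(0,1/2]$, and we write
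$$\ell=\ln\frac1\delta,\qquad \Gamma(K)=\frac{16}{\varepsilon}\left(\ell+\sqrt{K\ell}\right).$$

The main theorem of Chaturvedi, Nguyễn and Nguyen [CNN22, Theorem 4] states that their private one-pass algorithm retains $O(k\log k/\theta)$ elements and, with probability $1-\eta$, has utility at least
$$\left(\frac12-\theta\right)F-O\left(\frac{k}{\varepsilon\sqrt\theta}\,\log^{1.5}\frac{\log(1/\theta\delta)}{\eta\delta\theta}\,\log\frac{nk}{\eta\theta}\right).\tag{1}$$

One point in this statement needs care. Let $E=\min\{k\ln n/\varepsilon,\,m/2\}$. Their algorithm runs $T=\Theta(\theta^{-1}\log(m/E))$ copies of a threshold rule, each holding up to $k$ elements, and their calculation gives additive error
$$O\left(\frac{k\sqrt T}{\varepsilon}\,\log^{1.5}\frac{T\log(T/\delta)}{\varepsilon\delta}\,\log\frac{nkT}{\eta}\right).\tag{2}$$
They pass to (1) by replacing $\log(m/E)$ with $\log 2$, which is justified only when $m=O(k\log n/\varepsilon)$.

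We therefore prove two statements. The first concerns their algorithm as it stands. It implies (2) for every $m$, and it implies their theorem whenever that replacement is justified.

**Theorem 3.** *The algorithm of [CNN22] with Gumbel noise of any scale $\gamma\ge\Gamma(T)$ is $(\varepsilon,\delta)$-DP. It makes one pass, retains at most $kT$ elements, and with probability at least $1-\eta$ has utility at least*
$$\frac{1-\theta}{2}F-O\left(k\gamma\log\frac n\eta\right).$$

The second attains both (1) and the stated space bound for every $m$.

**Theorem 4.** *With different thresholds and noise scales, and a rule for deleting copies, the same algorithm is $(\varepsilon,\delta)$-DP, makes one pass, retains $O(k/\theta)$ elements, and with probability at least $1-\eta$ has utility at least*
$$\left(\frac12-\theta\right)F-O\left(\frac k\varepsilon\left(\ell+\sqrt{\ell/\theta}\right)\log\frac{n}{\eta\theta}\right).$$

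The difficulty lies in proving privacy with noise that does not grow with $k$. The proof in [CNN22] integrates out the threshold noise to find the output distribution, and treats the addition and the removal of an agent separately. It bounds the harder direction by a reverse induction over a $k$-round random process, and then combines the copies by advanced composition. We replace all these steps with one inequality for one test (Lemma 12), multiplied along the execution.

We prove Theorem 3 in Section 3 and Theorem 4 in Section 4. The only results used without proof are basic composition and the guarantee of the exponential mechanism.

### 1.1 Related work

The work [GLMRT10] discovered that for decomposable objectives the privacy loss need not grow with the number of picks, because each agent's gains telescope. We use the same fact. The threshold algorithm and its utility analysis come from [BMKK14], and the use of Gumbel noise in it comes from [CNN22]. Our deletion rule is adapted from [KMZLK19].

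The work [KMS21], building on [HR10], gave a sparse vector technique that charges individuals only for their contributions to accepted queries. It adds two Laplace noises, one of them capped, and its proof controls the tests that were almost accepted. The work [CL23] and its extension [LCC+26] charge for positive answers of general private tests, using a mixture decomposition, a tail bound and composition. There all of an individual's charged answers cost the same amount, whereas here an agent may contribute a little to each of $k$ accepted elements. Lemma 10 belongs to this line of work, which had already shown that threshold noise is unnecessary for approximate privacy.

The work [GKKMS24] has the shortest earlier argument of this kind that we know. It proves one-sided privacy for repeated threshold tests and obtains pure privacy by subsampling the agents. Applied directly here, it needs noise proportional to $T$, and its sampling error is proportional to $1/\theta$, so it does not give (1) or (2). Spending less privacy on larger thresholds, as we do in Section 4, is a known device; compare their set cover algorithm.

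The quantity $P^{1+\lambda}/Q^\lambda$ that we bound is the usual one in Rényi and concentrated privacy [BS16, Mir17]. Adding Rényi costs along an execution appears in [FZ21], and costs that depend on the answer appear in ex-post Rényi privacy (see [RKH25]). Our auxiliary distribution is a discrete form of the classical change of intensity for point processes [Bré81]. Our contribution is the observation that, for Gumbel tests, this change absorbs every rejection exactly.

## 2 Preliminaries

We use two standard facts, both of which can be found in [DR14].

**Lemma 5 (Basic composition).** *An $(\varepsilon/2,\delta)$-DP algorithm, followed by an $(\varepsilon/2,0)$-DP algorithm chosen according to its output, is $(\varepsilon,\delta)$-DP.*

**Lemma 6 (Exponential mechanism, [MT07]).** *Given $N$ candidate sets, pick $S$ with probability proportional to $\exp(\varepsilon f_A(S)/4)$. Since $f_A(S)$ changes by at most $1$ between neighbours, this is $(\varepsilon/2,0)$-DP. With probability at least $1-\eta/2$, the value of the pick is within $\frac4\varepsilon\ln\frac{2N}\eta$ of the best candidate's value.*

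**Definition 7 (Gumbel distribution).** We write $\beta\sim\mathrm{Gumb}(\gamma)$ if $\Pr[\beta<x]=\exp(-e^{-x/\gamma})$ for all real $x$.

For $x\ge0$, it follows that
$$\Pr[|\beta|>\gamma x]=1-\exp(-e^{-x})+\exp(-e^{x})\le2e^{-x}.\tag{3}$$

### 2.1 Streaming submodular maximization with a threshold

The following is the argument of [BMKK14], with room for errors.

**Lemma 8.** *Let $\tau,\Delta>0$. Start with $S=\emptyset$ and, while $|S|<k$, accept or reject each arriving element $e$. Suppose that $f_A(e|S)\ge\tau-\Delta$ at every acceptance and $f_A(e|S)\le\tau+\Delta$ at every rejection. Then $f_A(S)\ge|S|(\tau-\Delta)$ at all times. If $2k\tau\le F$, then $f_A(S)\ge k(\tau-\Delta)$ at the end of the stream.*

*Proof.* Summing the gains of the accepted elements gives the first claim, and also the second when $|S|=k$. Suppose that $|S|<k$ at the end, and let $\mathrm{OPT}$ be an optimal set. Every element of $\mathrm{OPT}\setminus S$ was rejected, so monotonicity and submodularity give
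$$2k\tau\le F\le f_A(S)+\sum_{e\in \mathrm{OPT}\setminus S}f_A(e|S)\le f_A(S)+k(\tau+\Delta).\qquad\square$$

### 2.2 Adaptive threshold tests

**Definition 9 (Gumbel tester).** A *test* consists of a real function $q$ of the data set, a threshold $t$ and a scale $\sigma>0$. On input $A$ it draws a fresh $\beta\sim\mathrm{Gumb}(\sigma)$, and answers $1$ if $q(A)+\beta\ge t$ and $0$ otherwise. Its *shift* from $A$ to $B$ is $z=(q(B)-q(A))/\sigma$. A *tester* performs a bounded number of tests, where the earlier answers determine whether to stop and which test comes next. Its *transcript* is the string $a=(a_1,a_2,\dots)$ of answers.

## 3 Private streaming with Gumbel noise

In this section we prove Theorem 3. We state the algorithm with general parameters so that Section 4 can reuse it.

> **Algorithm 1.** The parameters are a threshold $\tau_j$ and a scale $\gamma_j$ for each of finitely many copies $j$.
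>
> 1. For each copy $j$, set $S_j=\emptyset$ and draw $\alpha_{j,0},\dots,\alpha_{j,k-1}\sim\mathrm{Gumb}(\gamma_j)$.
> 2. For each arriving $e$ and each copy $j$ with $|S_j|<k$, draw a fresh $\beta_{j,e}\sim\mathrm{Gumb}(\gamma_j)$. Add $e$ to $S_j$ if $f_A(e|S_j)+\beta_{j,e}\ge\tau_j+\alpha_{j,|S_j|}$.
> 3. Return one of the distinct sets $S_j$, chosen as in Lemma 6.

The algorithm of [CNN22] has one copy, with threshold $O/2k$ and scale $\gamma$, for each guess $O$ in
$$\mathcal O=\{E(1+\theta)^i:\ 0\le i\le\log_{1+\theta}(m/E)\}\cup\{m\},\qquad T=|\mathcal O|.$$
Our proofs apply whether the threshold noises $\alpha$ of a copy are independent, all equal, or omitted.

An agent can influence every test of a copy, but only the influence on accepted elements telescopes. The key lemma says that this is enough.

**Lemma 10.** *Suppose that for all neighbours $A,B$ and along every transcript $a$, the shifts $z_i$ of a tester satisfy*
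$$\max_i|z_i|\le\frac{\varepsilon}{8\ell}\qquad\text{and}\qquad\sum_{i:\,a_i=1}z_i^2\le\frac{\varepsilon^2}{12\ell}.$$
*Then the transcript is $(\varepsilon,\delta)$-DP.*

We prove this lemma at the end of the section, after deriving the theorem from it.

**Lemma 11.** *Let $\gamma\ge\Gamma(K)$ and $\gamma_j=s_j\gamma$, where $s_j\ge1$ and $\sum_js_j^{-2}\le K$. Then Algorithm 1 is $(\varepsilon,\delta)$-DP. This remains true if copies are deleted by a rule that depends only on the earlier answers.*

*Proof.* The noises $\alpha$ do not depend on the data, so it suffices to prove privacy for each fixed value of them. Step 2, with all copies taken together, is then a tester.

For neighbours $A,B$ we have $f_B-f_A=g-g'$, where each of $g,g'$ is an agent's function or zero. The test of $e$ in copy $j$ has shift $z=(g(e|S_j)-g'(e|S_j))/\gamma_j$. Both gains lie in $[0,1]$, so
$$|z|\le\frac1\gamma\le\frac{\varepsilon}{16\ell}\qquad\text{and}\qquad\gamma_j^2z^2\le g(e|S_j)+g'(e|S_j).$$
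Summed over the elements accepted by copy $j$, the last expression telescopes to at most $2$. Hence
$$\sum_{i:\,a_i=1}z_i^2\le\sum_j\frac{2}{\gamma_j^2}\le\frac{2K}{\gamma^2}\le\frac{\varepsilon^2}{128\ell}.$$
Lemma 10, with $\varepsilon/2$ in place of $\varepsilon$, shows that the transcript is $(\varepsilon/2,\delta)$-DP. The transcript determines the candidates in Step 3, so Lemmas 5 and 6 finish the proof. $\square$

For utility, regard all noise as drawn in advance. Call a copy *$\Delta$-accurate* if each of its $n+k\le2n$ noises has absolute value at most $\Delta/2$. Such a copy satisfies the hypothesis of Lemma 8, and by (3),
$$\Pr[\text{copy }j\text{ is not }\Delta\text{-accurate}]\le4n\,e^{-\Delta/(2\gamma_j)}.\tag{4}$$

*Proof of Theorem 3.* Privacy is Lemma 11 with $s_j=1$ and $K=T$. The bounds on passes and space are immediate.

Let $\Delta=2\gamma\ln(8n/\eta)$. If $F<E$, then $F<k\Delta$ and the utility bound is trivial. Otherwise $E\le F\le m$, so some guess satisfies $(1-\theta)F\le O\le F$. By (4), its copy is $\Delta$-accurate with probability at least $1-\eta/2$. By Lemmas 8 and 6, with probability at least $1-\eta$ the output has value at least
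$$\frac{1-\theta}2F-k\Delta-\frac4\varepsilon\ln\frac{2T}\eta.$$
The last term is $O(\Delta)$ because $\gamma\ge\sqrt T/\varepsilon$. $\square$

It remains to prove Lemma 10. For $x>0$, put
$$p_0(x)=e^{-x},\qquad p_1(x)=1-e^{-x}.$$
By Definition 7, a test on input $A$ answers $b$ with probability $p_b(u)$, where $u=e^{(q(A)-t)/\sigma}$. We call $u$ its *rate*. On input $B$ the rate is $v=ue^z$. We compare these two rates with a third.

**Lemma 12.** *Let $\lambda\ge1$, $|z|\le1/(4\lambda)$, $u>0$ and $v=ue^z$. Then $w=(1+\lambda)u-\lambda v$ is positive, and*
$$\frac{p_0(u)^{1+\lambda}}{p_0(v)^\lambda}=p_0(w),\qquad\frac{p_1(u)^{1+\lambda}}{p_1(v)^\lambda}\le e^{3\lambda^2z^2}\,p_1(w).$$

*Proof.* Write $w=u(1-y)$ with $y=\lambda(e^z-1)$. Since $0\le e^z-1-z\le z^2$, we have $y-\lambda z\le\lambda z^2$ and $|y|\le\frac54\lambda|z|<\frac12$. In particular $w>0$. The identity for $p_0$ is the definition of $w$.

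Let $h(x)=p_1(x)/x=\int_0^1e^{-xs}\,ds$. Since $u=(w+\lambda v)/(1+\lambda)$, Hölder's inequality gives $h(u)^{1+\lambda}\le h(w)h(v)^\lambda$. Using $-\ln(1-y)\le y+y^2$ for $|y|\le\frac12$, we obtain
$$\frac{p_1(u)^{1+\lambda}}{p_1(v)^\lambda\,p_1(w)}\le\frac{u^{1+\lambda}}{v^\lambda w}=\frac{e^{-\lambda z}}{1-y}\le e^{y-\lambda z+y^2}\le e^{3\lambda^2z^2}.\qquad\square$$

*Proof of Lemma 10.* Fix neighbours $A,B$ and let $\lambda=2\ell/\varepsilon\ge1$, so that $|z_i|\le1/(4\lambda)$. Let $u_i,v_i$ be the rates of the $i$-th test on $A$ and $B$, and let $w_i=(1+\lambda)u_i-\lambda v_i>0$. All three are determined by $a_1,\dots,a_{i-1}$. Therefore
$$P(a)=\prod_ip_{a_i}(u_i),\qquad Q(a)=\prod_ip_{a_i}(v_i),\qquad R(a)=\prod_ip_{a_i}(w_i)$$
are probability distributions on transcripts. The first two are those of the tester on $A$ and on $B$.

Multiplying Lemma 12 along a transcript gives
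$$\frac{P(a)^{1+\lambda}}{Q(a)^\lambda}\le\exp\Big(3\lambda^2\sum_{i:\,a_i=1}z_i^2\Big)R(a)\le e^{\ell}R(a).$$
If $P(a)>e^\varepsilon Q(a)$, then the left side exceeds $e^{\lambda\varepsilon}P(a)=e^{2\ell}P(a)$, and so $P(a)\le e^{-\ell}R(a)=\delta R(a)$. Thus every transcript satisfies
$$P(a)\le e^\varepsilon Q(a)+\delta R(a).$$
Summing over any set $Y$ of transcripts gives $P(Y)\le e^\varepsilon Q(Y)+\delta$. $\square$

## 4 Private streaming with growing noise

In this section we prove Theorem 4. A copy with threshold $\tau$ can tolerate errors of order $\theta\tau$, since these affect only the approximation factor. We may therefore let the noise grow from copy to copy, which turns the sum in Lemma 11 into a geometric series.

Set $\gamma=\Gamma(2/\theta)$ and $L=\ln\frac{16n}{\eta\theta}$. For $j\ge0$, define
$$s_j=(1+\theta)^{j/2},\qquad\gamma_j=s_j\gamma,\qquad\Delta_j=2\gamma Ls_j^2,\qquad\tau_0=2\Delta_0,\qquad\tau_{j+1}=\tau_j+\Delta_j.$$
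Run Algorithm 1 with copy $0$ and all copies $j$ such that $2k\tau_j\le m$. Whenever a copy $i$ accepts an element, delete every copy $j$ with $6k\tau_j<|S_i|\tau_i$, together with its set. No copy deletes itself, so some copy survives.

*Proof of Theorem 4.* Privacy follows from Lemma 11, because $\sum_js_j^{-2}\le2/\theta$.

Since $\Delta_{j+1}=(1+\theta)\Delta_j$, the difference $\Delta_j-\theta\tau_j$ does not depend on $j$, and so equals $(\frac12-\theta)\tau_0$. Consequently
$$\tau_{j+1}\ge(1+\theta)\tau_j,\qquad\Delta_j\le\tau_j/2,\qquad\Delta_j\le\theta\tau_j+\Delta_0.\tag{5}$$

To bound the space, consider any moment between tests, and let $j$ be the lowest surviving copy. Every surviving copy $i$ has $|S_i|\le6k\tau_j/\tau_i\le6k(1+\theta)^{j-i}$. Summing over $i\ge j$ shows that at most $9k/\theta$ elements are retained. In particular, Step 3 has at most $1+9k/\theta\le10k/\theta$ distinct candidates.

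We turn to utility. As $L\ge2$ and $s_j\ge1$, we have $Ls_j\ge L+2\ln s_j$. By (4), the probability that some copy $j$ is not $\Delta_j$-accurate is at most
$$4n\sum_je^{-Ls_j}\le4ne^{-L}\sum_js_j^{-2}\le\eta/2.$$
Assume that this does not happen. We claim that some surviving set has value at least $(\frac12-\theta)F-2k\Delta_0$.

If $F<2k\tau_0=4k\Delta_0$, this bound is negative. Otherwise, since $F\le m$, some copy $j$ satisfies
$$2k\tau_j\le F<2k(\tau_j+\Delta_j).$$
This copy is never deleted, because Lemma 8 and (5) give $|S_i|\tau_i\le2f_A(S_i)\le2F<6k\tau_j$ for every $i$ at all times. Applying Lemma 8 and (5) again, its final set satisfies
$$f_A(S_j)\ge k(\tau_j-\Delta_j)\ge\frac F2-2k\Delta_j\ge\left(\frac12-\theta\right)F-2k\Delta_0,$$
which proves the claim.

By Lemma 6, with overall probability at least $1-\eta$ the additive error is at most
$$4k\gamma L+\frac4\varepsilon\ln\frac{20k}{\eta\theta}=O\left(\frac k\varepsilon\left(\ell+\sqrt{\ell/\theta}\right)\log\frac n{\eta\theta}\right).\qquad\square$$
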